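# The Lifetime of Energy Conservation in Wide Neural-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eguchi and Amaba proved that the mean square ("energy") of each type of parameter in an infinitely wide three-layered network is conserved during learning. In their setting the parameters barely move, so other averages over the neurons are conserved as well. We ask whether the energy is conserved for a reason of its own. To keep the parameters in motion, we let the labels change with time. We obtain three results for networks of width $m$. First, as long as the network does not degenerate, the post-neuronal energy is conserved for all times $o(m^{3/2})$, however far the parameters travel. Second, for the logistic activation it is essentially the only such average: all others, including the pre-neuronal energies, can change within a time of order $m$. Third, the exponent $3/2$ is sharp. For an open set of periodic labels, a network with Gaussian initialization leaves the lazy regime at times of order $m$, keeps its energy at all times $o(m^{3/2})$, and has energy $1+c\tau^2+O(\tau^3)$, with $c>0$, at time $\tau m^{3/2}$.

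**Keywords:** Wide neural-networks · Energy conservation · Adiabatic invariant · Time-dependent labels

## 1 Introduction

A wide network in the neural-tangent-kernel (NTK) parametrization learns like its linearization at the initial point (Jacot et al. [9], Lee et al. [11]). Its outputs change by an amount of order one while each parameter hardly changes. Chizat et al. [2] call this regime lazy.

Eguchi and Amaba [5] studied collective quantities in this regime. They separated the pre-neuronal parameters, which act before the activation, from the post-neuronal weights, which act after it. They found that the two types have differently behaved cumulative sums, whereas the energy of either type is conserved at each fixed time as $m\to\infty$. Their proof of the conservation shows that each parameter moves by $O(m^{-1/2})$. It would apply equally to fourth moments. This raises a question: *is the energy a true conserved quantity, which stays constant even when the parameters move, and if so, for how long?*

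With fixed labels and a positive definite NTK, learning ends before the question can be tested. We therefore keep the network and the inputs of [5] and let the labels depend on time. The two types of energy then behave differently. The pre-neuronal energies can be lost at times of order $m$, like almost every other average. The post-neuronal energy lasts longer by a factor $\sqrt m$, and in general no longer.

## 2 Related Works

**Exact Conservation Laws.** For homogeneous activations, gradient flow conserves differences between the squared norms of adjacent layers (Du et al. [4]). Marcotte et al. [12] count the exact laws of a model through the Lie algebra generated by its gradient fields. Zhang and Peyré [18] study laws of linear networks that hold at all widths. Rawal and DeWeese [15] give an identity for the change of the layer imbalance under a smooth activation. Our law is approximate, involves one layer only, and needs no homogeneity. Our classification concerns such approximate laws; only its last step uses the criterion of [12].

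**Duration of the Lazy Regime.** For fixed labels, the parameter vector moves by $O(\sqrt t)$ in time $t$ (see Boix-Adserà and Littwin [1], following [2]). This extends the conservation in [5] to $t=o(m)$, and a positive definite NTK extends it to all times [11]. Huang and Yau [8] describe the finite-width motion of the NTK by a hierarchy of higher kernels. Graldi et al. [7] study laziness under a sequence of tasks. To our knowledge, conservation of the energy of a single layer has so far been obtained only from the smallness of the parameter displacement.

**Lie Brackets and Changing Tasks.** It is classical that oscillating vector fields produce a drift along their Lie brackets (Kurzweil and Jarník [10]). Dherin [3] and Rukhovich et al. [16] used brackets to describe the effect of the order of tasks in learning. We also borrow horizontal lifts and their curvature [13], near-identity corrections from averaging theory [17], and the use of the frequencies $1$ and $2$ to excite a bracket of length three (Murray and Sastry [14]).

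## 3 Our Contribution

As in [5], the network is
$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\sigma(a_jx+a_{0,j}),\qquad x\in\mathbb R .$$
The activation $\sigma$ is $C^2$, and $\sigma'$ and $\sigma''$ are bounded. We fix distinct inputs $x_1,\dots,x_n$ and use the following notation.

- The $j$-th neuron is $\theta_j=(w_j,b_j)$, where $w_j=(a_{0,j},a_j)$. A generic neuron is $z=(w,b)=(a_0,a,b)$, and $\gamma=\mathrm N(0,I_3)$.
- The average of a function $g$ on $\mathbb R^3$ is $\langle g\rangle=\frac1m\sum_jg(\theta_j)$.
- With $\phi_i(z)=b\,\sigma(ax_i+a_0)$, the outputs are $f_i=\sqrt m\,\langle\phi_i\rangle$, and the NTK is $\Theta_{ik}=\langle\nabla\phi_i\cdot\nabla\phi_k\rangle$.

A *schedule* is a bounded measurable function $y:[0,\infty)\to\mathbb R^n$. The parameters follow
$$\frac{\mathrm d}{\mathrm dt}\theta(t)=-\frac12\nabla_\theta L_t(\theta(t)),\qquad L_t(\theta)=\frac1n\sum_{i=1}^n\big(f_i-y_i(t)\big)^2 .$$
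For example, a periodic step function describes a finite list of tasks that is repeated in every epoch. The post-neuronal energy and its centered version from [5] are
$$\mathcal E(t)=\frac1m\sum_{j=1}^m b_j(t)^2,\qquad \mathcal E^{\mathrm c}(t)=\frac1m\sum_{j=1}^m\big(b_j(t)-\mathbf E[b_j(t)]\big)^2 .$$

We call the flow *$(\lambda,K)$-regular* on $[0,T]$ if $\Theta\succeq\lambda I$ and $\langle|z|^3\rangle\le K$ there, where $\lambda>0$. We say *regular* when $\lambda$ and $K$ do not depend on $m$. Regularity does not require the parameters or the NTK to be close to their initial values.

**Theorem 1.** *For any schedule and any initial point, if the flow is $(\lambda,K)$-regular on $[0,T]$, then*
$$|\mathcal E(t)-\mathcal E(0)|\le C\left(\frac{(1+|f(0)|)^3}{m}+\frac{t}{m^{3/2}}\right),\qquad 0\le t\le T .$$
*Here $C$ depends only on $\sigma$, the inputs, $\|y\|_\infty$, $\lambda$ and $K$.*

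The instantaneous rate of change of $\mathcal E$ is of order $1/m$, which by itself would give conservation only for $t=o(m)$. The gain comes from the identity
$$\frac{\mathrm d}{\mathrm dt}\Big(\sum_{j=1}^m b_j^2-f^{\top}\Theta^{-1}f\Big)=f^{\top}\Theta^{-1}\dot\Theta\,\Theta^{-1}f. \tag{1}$$
Its right-hand side involves the speed of the NTK, which is $O(m^{-1/2})$, and not its displacement.

The averages $\langle1\rangle$ and $\langle\phi_i\rangle=f_i/\sqrt m$ are conserved for trivial reasons. The next theorem shows that there are no further examples. Let $\mathcal P$ be the space of smooth functions on $\mathbb R^3$ whose derivatives of all orders have polynomial growth.

**Theorem 2.** *Let $\sigma(u)=1/(1+\mathrm e^{-u})$, $n\ge2$ and $x_1x_2\ne-1$. Let $0<\eta<1$, and suppose that*
$$g\in\mathcal P\setminus\operatorname{span}\{1,b^2,\phi_1,\dots,\phi_n\}.$$
*Then there are a probability law $\mu$ with $|\mathrm d\mu/\mathrm d\gamma-1|\le\eta$, a periodic schedule, and $c,C,\tau_0>0$ with the following property. If the neurons are initialized independently from $\mu$, then with probability tending to one the flow is regular on $[0,\tau_0m]$ and, uniformly in $0\le\tau\le\tau_0$,*
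$$\langle g\rangle(\tau m)-\langle g\rangle(0)\ge c\tau-o(1),\qquad|\mathcal E(\tau m)-\mathcal E(0)|\le Cm^{-1/2}.$$

For $n\ge3$, the condition $x_1x_2\neq-1$ always holds after renumbering. The choice $g=b$ shows that the post-neuronal weights can move by an amount of order one while their energy stays fixed. Thus Theorem 1 is not a form of laziness. The choices $g=a^2$ and $g=a_0^2$ show that it has no pre-neuronal counterpart. For the weights $a_j$, this can be seen under the exact initialization of [5].

**Corollary 1.** *Let $\sigma$ be logistic, $n=2$, $x_1=0$ and $\theta(0)\sim\mathrm N(0,I_{3m})$. There are a periodic schedule and $c,\tau_0>0$ such that, with probability tending to one,*
$$\frac1m\sum_{j=1}^m\big(a_j(\tau m)-\mathbf E[a_j(\tau m)]\big)^2\ge1+c\tau-o(1),\qquad0\le\tau\le\tau_0 .$$

It remains to decide whether regularity can last until times of order $m^{3/2}$, and whether the energy then changes. We call $\sigma$ a *sigmoid* if it is smooth and non-negative, it and all its derivatives are bounded, and $\sigma'$ is positive and even. The logistic function and the Gaussian distribution function are examples. We equip the $2\pi$-periodic schedules with the supremum norm.

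**Theorem 3.** *Let $\sigma$ be a sigmoid, $n=2$, $(x_1,x_2)=(-1,1)$ and $\theta(0)\sim\mathrm N(0,I_{3m})$. There is a non-empty open set $\mathcal U$ of $2\pi$-periodic schedules such that, for each $y\in\mathcal U$, the following hold with constants $c,c',C,\tau_0>0$ and $\bar a\ne0$.*

(i) *With probability $1-O(m^{-1/2})$, the flow is regular on $[0,\tau_0m^{3/2}]$ and, uniformly in $0\le\tau\le\tau_0$,*
$$\big|\mathcal E(\tau m^{3/2})-1-c\tau^2\big|+\big|\mathcal E^{\mathrm c}(\tau m^{3/2})-1-c'\tau^2\big|\le C\tau^3+o(1).$$

(ii) *If $t_m/m\to\infty$ and $t_m/m^{3/2}\to0$, then $\langle a\rangle(t_m)\to\bar a$ and $\langle b\rangle(t_m)\to0$ in probability. Moreover, $\Theta(t_m)$ and $\Theta(0)$ converge in probability to different matrices.*

These schedules depend neither on the width nor on the initial point, and they include step functions. Part (ii) also reverses the behavior of the cumulative sums observed in [5]. At these times $m^{-1/2}\sum_ja_j$ is of order $\sqrt m$, whereas $m^{-1/2}\sum_jb_j$ is $o(\sqrt m)$.

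The proof follows two stages of the motion. In each epoch the outputs travel around an almost closed loop. Its signed area moves the pre-neuronal parameters by $O(1/m)$. This changes the NTK until the loop becomes a figure eight of zero signed area. A drift of order $m^{-3/2}$ per epoch then remains. It breaks the symmetry $b\mapsto-b$ of the distribution of neurons, and this asymmetry feeds the energy.

## 4 Conclusion

We showed that one of the energies in [5], the post-neuronal one, stays conserved when the parameters move. For the logistic activation, this property singles it out among all averages over the neurons. Its lifetime along regular flows is at least of order $m^{3/2}$, and this order is attained.

Our results concern gradient flow with a smooth activation and fixed inputs. Regularity is assumed in Theorem 1 and proved in Theorems 2 and 3. We do not determine whether some other schedule can end the conservation earlier by first destroying regularity.

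## A Proof of Theorems 1, 2 and 3

Put $\varepsilon=m^{-1/2}$, $\tilde x_i=(1,x_i)$ and $\chi_{ik}=1+x_ix_k$. We write $s_i,s_i',s_i''$ for the values of $\sigma,\sigma',\sigma''$ at $ax_i+a_0$, and set
$$V_i=\nabla\phi_i=(bs_i'\tilde x_i,\;s_i),\qquad\kappa_{ik}=V_i\phi_k=s_is_k+b^2\chi_{ik}s_i's_k' .$$
Vector fields are identified with derivations. A field on $\mathbb R^3$ also acts on $\mathbb R^{3m}$ by moving all neurons at once, so that $V_i\langle g\rangle=\langle V_ig\rangle$. The letters $c$ and $C$ denote positive constants independent of $m$.

### A.1 Tools for the Gradient Flow

With $u=(y-f)/n$, the flow reads
$$\dot\theta_j=\varepsilon\sum_iu_iV_i(\theta_j),\qquad\dot f=\Theta u. \tag{2}$$

**Lemma 1.** *The flow exists for all times, and $\mathcal E(t)\le\mathcal E(0)+\|y\|_\infty^2t/(nm)$. Identity (1) holds for almost every $t$ at which $\Theta$ is invertible.*

*Proof.* Since $V_ib^2=2\phi_i$, we have $m\dot{\mathcal E}=2f\cdot u\le(|y|^2-|f|^2)/n$. This gives the inequality, and it bounds $\int|f|^2\mathrm dt$ on bounded intervals. As $|\dot w_j|\le C|b_j||u|$, no parameter blows up. Finally,
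$$\frac{\mathrm d}{\mathrm dt}\big(f^\top\Theta^{-1}f\big)=2f\cdot u-f^\top\Theta^{-1}\dot\Theta\,\Theta^{-1}f$$
by (2), which gives (1). ∎

**Lemma 2.** *While the flow is $(\lambda,K)$-regular, we have $|f(t)|\le|f(0)|\mathrm e^{-\lambda t/n}+C$ and $\|\dot\Theta\|\le C\varepsilon(1+|f|)$.*

*Proof.* Both $|\kappa_{ik}|$ and $|V_l\kappa_{ik}|$ are at most $C(1+|z|^3)$. Hence $\|\Theta\|\le C$, and (2) gives $\frac{\mathrm d}{\mathrm dt}|f|\le-\lambda|f|/n+C$. The second bound follows from $\dot\Theta_{ik}=\varepsilon\sum_lu_l\langle V_l\kappa_{ik}\rangle$. ∎

### A.2 Proof of Theorem 1

By Lemma 2, the right-hand side of (1) is at most $C\varepsilon(1+|f|)^3$ in absolute value. Its integral over $[0,t]$ is therefore bounded by $C\varepsilon(t+|f(0)|^3)$. Also $0\le f^\top\Theta^{-1}f\le C(1+|f(0)|)^2$ on $[0,T]$. Integrate (1) and divide by $m$. ∎

### A.3 Tools for Periodic Schedules

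From now on, $\sigma$ is a sigmoid and $y$ is $2\pi$-periodic. The neurons are initialized independently from a law $\mu$ such that
$$\mathrm d\mu/\mathrm d\gamma\le2,\qquad\int\phi_i\,\mathrm d\mu=0\quad(1\le i\le n),\qquad\Big(\int\kappa_{ik}\,\mathrm d\mu\Big)_{i,k}\succ0. \tag{3}$$

**Observables.** A *collective observable* is an expression $G=\Psi(\langle g_1\rangle,\dots,\langle g_r\rangle)$, independent of $m$, where $g_l\in\mathcal P$ and $\Psi$ is smooth near $(\int g_l\,\mathrm d\mu)_l$. We write $G(t)$ for its value along the flow, and $G[\nu]$ for its value when averages are replaced by integrals against $\nu$. An *observable* is a finite sum of products $G\,g(\theta_j)$, with $G$ collective and $g\in\mathcal P$. Both classes are stable under the $V_i$.

Apart from the choice of $j$, each proof below uses finitely many observables, built from a finite list of functions $g$. Choose an integer $q\ge2$ such that these functions and their gradients are $O((1+|z|^2)^q)$. Add $(1+|z|^2)^{2q+1}$ to the list for the purpose of the next definition. The *good event* is
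$$\max_j|\theta_j(0)|\le\log m,\qquad|f(0)|\le\log m,\qquad\Big|\langle g\rangle(0)-\int g\,\mathrm d\mu\Big|\le m^{-1/4}\ \text{ for all listed }g .$$
It has probability $1-O(m^{-1/2})$. This follows from sub-Gaussian tails for the first two conditions, since $\phi_i$ is centered and $|\phi_i|\le C|b|$, and from Chebyshev's inequality for the third. We work on this event and take $m$ large.

For $0<\delta\le1$, let $T_*$ be the exit time from the *tube*
$$|b_j-b_j(0)|<\delta,\qquad|w_j-w_j(0)|<\delta\,(1+b_j(0)^2),\qquad j=1,\dots,m .$$
By the mean value theorem, the averages in our observables stay within $C\delta+m^{-1/4}$ of their $\mu$-integrals in the tube. We fix $\delta$ so small that, up to $T_*$, the flow is regular and all our collective observables are defined and bounded by constants.

The symbol $\tilde O(\varepsilon^r)$ denotes a quantity bounded by $C\varepsilon^r(\log m)^C$, uniformly in $j$ and in $t\le T_*$. Every observable is $\tilde O(1)$. So are $f$ and $\dot f$, by Lemma 2.

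**Vector fields.** Put $F_i=\langle\phi_i\rangle$ and $H_i=\sum_k(\Theta^{-1})_{ik}V_k$. Then $H_iF_k=\delta_{ik}$, and (2) becomes
$$\dot G=\varepsilon\sum_i\dot f_i\,H_iG. \tag{4}$$
In particular, $\dot G=\tilde O(\varepsilon)$. A direct computation gives
$$W_{ik}:=[V_i,V_k]=\Big((s_is_k'+b^2\chi_{ik}s_i's_k'')\tilde x_k-(s_ks_i'+b^2\chi_{ik}s_k's_i'')\tilde x_i,\;\;0\Big). \tag{5}$$
For a field $X$ on $\mathbb R^{3m}$, let $\Pi X=X-\sum_i(XF_i)H_i$. Then $\Pi V_k=0$. The bracket $R_{ik}:=[H_i,H_k]$ annihilates $F$, so
$$R_{ik}=\Pi R_{ik}=\sum_{i',k'}(\Theta^{-1})_{ii'}(\Theta^{-1})_{kk'}\,\Pi W_{i'k'}. \tag{6}$$

**The periodic response.** Extend $y$ periodically to $\mathbb R$. For $Q\succ0$, the periodic solution of $\dot p=Q(y-p)/n$ is
$$p(t;Q)=\frac1n\int_{-\infty}^t\mathrm e^{-(t-s)Q/n}Q\,y(s)\,\mathrm ds .$$
It is smooth in $Q$, and its $Q$-derivatives depend continuously on $y$. Taking $p=p(\cdot\,;\Theta)$ and integrating over one period, we define the collective observables
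$$\Omega_{ik}=\frac12\oint(p_i\,\mathrm dp_k-p_k\,\mathrm dp_i),\qquad S_{lik}=\frac13\oint p_l\,(p_i\,\mathrm dp_k-p_k\,\mathrm dp_i),$$
and the fields
$$\mathcal R=\sum_{i<k}\Omega_{ik}R_{ik},\qquad Z=\sum_l\sum_{i<k}S_{lik}\,[H_l,R_{ik}] .$$

**Proposition 1.** *Every observable $G$ has a correction $\widehat G(t)=G(t)+\tilde O(\varepsilon)$ with the following property. If $t\ge\log^2m$ and $t+2\pi\le T_*$, then*
$$\widehat G(t+2\pi)-\widehat G(t)=\varepsilon^2\sum_{i<k}\omega_{ik}(t)\,\widehat{R_{ik}G}(t)+\varepsilon^3\,ZG(t)+\tilde O(\varepsilon^4), \tag{7}$$
*where $\omega_{ik}(t)=\Omega_{ik}(t)+\tilde O(\varepsilon)$.*

*Proof.* Let $X=\sum_if_i(t)H_i$ and $Y=\sum_i\dot f_i(t)H_i$, where the coefficients are treated as constants when the fields act. Define
$$\widehat G=\Big(1-\varepsilon X+\frac{\varepsilon^2}2X^2-\frac{\varepsilon^3}6X^3\Big)G .$$
Differentiate, using (4) and $\partial_tX=Y$. The terms of order $\varepsilon$ cancel. The coefficient of $\varepsilon^2$ is $-YX+\frac12(XY+YX)=\frac12[X,Y]$. The coefficient of $\varepsilon^3$ is
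$$\tfrac12YX^2-\tfrac16(YX^2+XYX+X^2Y)=-\tfrac12X[X,Y]+\tfrac13[X,[X,Y]] .$$
Consequently,
$$\frac{\mathrm d\widehat G}{\mathrm dt}=\sum_{i<k}(f_i\dot f_k-f_k\dot f_i)\Big(\frac{\varepsilon^2}2\widehat{R_{ik}G}+\frac{\varepsilon^3}3\sum_lf_l\,[H_l,R_{ik}]G\Big)+\tilde O(\varepsilon^4). \tag{8}$$
Applying (8) to $R_{ik}G$ shows that $\widehat{R_{ik}G}$ varies by $\tilde O(\varepsilon^2)$ over one period. By (4), $[H_l,R_{ik}]G$ varies by $\tilde O(\varepsilon)$. We may therefore freeze both at time $t$ when we integrate (8) over $[t,t+2\pi]$.

The difference $D(s)=f(s)-p(s;\Theta(s))$ satisfies $\dot D=-\Theta D/n+\tilde O(\varepsilon)$ and $D(0)=\tilde O(1)$. Hence $D(s)=\tilde O(\varepsilon)$ for $s\ge\log^2m$. On $[t,t+2\pi]$, the function $f$ thus agrees with $p(\cdot\,;\Theta(t))$ up to $\tilde O(\varepsilon)$. By their differential equations, so do the derivatives. This proves (7) with $\omega_{ik}(t)=\frac12\int_t^{t+2\pi}(f_i\dot f_k-f_k\dot f_i)\,\mathrm ds$. ∎

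**Proposition 2.** *Put $t_1=m\log^2m$. For every observable $G$ and every $t\le\min(T_*,t_1)$,*
$$G(t)=G(0)+\frac1{2\pi m}\int_0^t\mathcal RG(s)\,\mathrm ds+\tilde O(\varepsilon). \tag{9}$$
*Moreover, $T_*>\tau_0m$ for some $\tau_0>0$. For collective $G$ and $0\le\tau\le\tau_0$,*
$$\Big|G(\tau m)-G[\mu]-\frac{\tau}{2\pi}\mathcal RG[\mu]\Big|\le C\tau^2+o(1). \tag{10}$$

*Proof.* The right-hand side of (7) equals $\varepsilon^2\mathcal RG(t)+\tilde O(\varepsilon^3)$. We sum it over at most $t_1$ periods. Observables vary by $\tilde O(\varepsilon)$ within a period and on $[0,\log^2m]$, so (9) follows.

By (5) and (6), we have $|\mathcal Rb_j|\le C$ and $|\mathcal Rw_j|\le C(1+b_j(0)^2)$ in the tube. Applying (9) to the coordinates of $\theta_j$ excludes an exit by time $\tau_0m$ when $\tau_0$ is small. Applying (9) first to $\mathcal RG$ and then to $G$ gives (10). ∎

### A.4 Proof of Theorem 2 and Corollary 1

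Here $\sigma$ is logistic, so $\sigma'=\sigma(1-\sigma)$. We separate sigmoids by their complex poles, an idea used by Fefferman [6].

**Lemma 3.** *The functions $\kappa_{ik}$ $(i\le k)$, $W_{12}\phi_l$ and $\phi_l$ $(1\le l\le n)$ are linearly independent.*

*Proof.* The $\kappa_{ik}$ are even in $b$ and the other functions are odd, so we may treat the two groups separately. Fix a real $a\neq0$ and continue meromorphically in $a_0$. At the point $P_l=\pi\sqrt{-1}-ax_l$, the function $s_l$ has a simple pole. For $k\ne l$, the function $s_k$ is regular there, with value $(1-\mathrm e^{-a(x_k-x_l)})^{-1}\neq0$.

Suppose that $\sum_{i,k}c_{ik}\kappa_{ik}=0$ with a non-zero symmetric matrix $(c_{ik})$, and set $b=0$. The double poles give $c_{ll}=0$. The residues then give
$$\sum_{k\ne l}\frac{c_{lk}}{1-\mathrm e^{-a(x_k-x_l)}}=0 .$$
Among the non-zero rows, take the row $l$ with the smallest $x_l$. Only indices with $x_k>x_l$ occur in this sum. In its expansion as $a\to+\infty$, the exponential with the smallest gap $x_k-x_l$ cannot cancel. This is a contradiction.

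Next suppose that $\sum_l(c_lW_{12}\phi_l+c_l'\phi_l)=0$. By (5), the coefficient of $b$ gives
$$\sum_lc_l\,s_l'\,(\chi_{2l}s_1s_2'-\chi_{1l}s_2s_1')+\sum_lc_l's_l=0 .$$
The poles of order four at $P_1$ and $P_2$ give $c_1=c_2=0$. If $l\ge3$ and $c_l\ne0$, the double pole at $P_l$ forces $\chi_{2l}(1-s_2)=\chi_{1l}(1-s_1)$ there. This means that
$$\chi_{2l}\big(1-\mathrm e^{a(x_1-x_l)}\big)=\chi_{1l}\big(1-\mathrm e^{a(x_2-x_l)}\big)\qquad\text{for all }a\ne0 .$$
Then $\chi_{1l}=\chi_{2l}=0$, which is impossible since $x_1\ne x_2$. So all $c_l$ vanish, and the simple poles give $c_l'=0$. ∎

In particular, the $s_l$ are linearly independent, so $\Theta[\mu]\succ0$ whenever $\mu$ has a positive density.

**Lemma 4.** *Let $g\in\mathcal P$. Suppose that $R_{ik}\langle g\rangle[\mu]=0$ for all $i,k$ and all probability laws $\mu$ that satisfy (3) and $|\mathrm d\mu/\mathrm d\gamma-1|\le\eta$. Then $g\in\operatorname{span}\{1,b^2,\phi_1,\dots,\phi_n\}$.*

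*Proof.* Let $\mathcal L$ be the space of all $h\in L^\infty(\gamma)$ with $\int h\phi_i\,\mathrm d\gamma=0$ for every $i$. In this proof, averages are taken against the signed measure $h\gamma$. By (6), the hypothesis says that
$$\langle W_{ik}g\rangle=\langle Vg\rangle^{\top}\Theta^{-1}\langle W_{ik}\phi\rangle, \tag{11}$$
where $Vg=(V_lg)_l$ and $\phi=(\phi_l)_l$. Both sides are homogeneous of degree one in $h$, so (11) holds in a neighborhood of $1$ in $\mathcal L$. After multiplication by $\det\Theta$, it is polynomial in $h$. Hence it holds for all $h\in\mathcal L$ with $\det\Theta\ne0$.

Put $v=\langle W_{12}\phi\rangle$. By Lemma 3, the linear map $h\mapsto(\Theta,v)$ sends $\mathcal L$ onto $\mathrm{Sym}_n\times\mathbb R^n$. Let $h'$ lie in its kernel. Subtracting (11) at $h$ from (11) at $h+h'$ gives
$$\langle W_{12}g\rangle_{h'}=\langle Vg\rangle_{h'}^\top\Theta^{-1}v\qquad\text{for all }v .$$
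Thus both $h'$-averages vanish. It follows that $\langle Vg\rangle$ and $\langle W_{12}g\rangle$ are linear functions of $(\Theta,v)$, say
$$\langle Vg\rangle=\ell(\Theta)+Nv,\qquad\langle W_{12}g\rangle=\ell_0(\Theta)+e\cdot v .$$
We compare degrees in $v$ in (11). Degree one gives $\ell(\Theta)=\Theta e$. Degree two gives $(Nv)^\top Pv=0$ for all invertible symmetric $P$, hence for all symmetric $P$. Taking $P=(Nv)v^\top+v(Nv)^\top$ yields $N=0$.

The function $\tilde g=g-e\cdot\phi$ therefore satisfies $\langle V\tilde g\rangle=0$ on $\mathcal L$. So $V_i\tilde g=\sum_l\Gamma_{il}\phi_l$ for a constant matrix $\Gamma$. Every $\phi_l$ satisfies (11), and hence so does $\tilde g$. This gives
$$0=\langle W_{ik}\tilde g\rangle=(\Gamma\Theta)_{ki}-(\Gamma\Theta)_{ik}.$$
Taking $\Theta=I$ shows that $\Gamma$ is symmetric. Then $\Gamma$ commutes with all symmetric matrices, so $\Gamma=2e_0I$ for a scalar $e_0$.

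Consequently $g_0=\tilde g-e_0b^2$ is annihilated by $V_1$ and $V_2$, and hence by $W_{12}$. Expressing $w$-components in the basis $\tilde x_1,\tilde x_2$, we find from (5) that
$$\det(V_1,V_2,W_{12})=b^3\chi_{12}\big((s_2')^2s_1s_1''-(s_1')^2s_2s_2''\big).$$
Since $\chi_{12}\neq0$, this analytic function is non-zero where $b\ne0$ and $ax_1+a_0=0\ne ax_2+a_0$. It is thus non-zero on a dense set. So $\nabla g_0=0$, and $g_0$ is constant. ∎

*Proof of Theorem 2.* Lemma 4 provides $\mu$ and $i<k$ with $R_{ik}\langle g\rangle[\mu]\ne0$. Let $p$ be the loop with $p_i=\cos t$, $p_k=\pm\sin t$ and all other components zero. Take $y=p+n\,\Theta[\mu]^{-1}\dot p$. Then $p=p(\cdot\,;\Theta[\mu])$, so $\mathcal R\langle g\rangle[\mu]=\pm\pi R_{ik}\langle g\rangle[\mu]$. Choose the sign that makes this positive. Proposition 2, with a smaller $\tau_0$ if needed, gives the regularity and the first inequality. Theorem 1 gives the second. ∎

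*Proof of Corollary 1.* The quantity in the statement is at least $G=\langle a^2\rangle-\langle a\rangle^2$. By the preceding argument, it suffices to prove $R_{12}G[\gamma]\neq0$. Both $a$ and $W_{12}\phi$ have $\gamma$-mean zero, so by (6) we need $\int W_{12}(a^2)\,\mathrm d\gamma\ne0$.

Let $\varphi$ be the standard normal density, and put $v(u)=\int\sigma'(u+ax_2)\varphi(a)\,\mathrm da$. Since $\sigma''$ is odd and negative on $(0,\infty)$, so is its Gaussian convolution $v'$. By (5) and integration by parts,
$$\int W_{12}(a^2)\,\mathrm d\gamma=2x_2^2\int(\sigma v'+\sigma'v'')\varphi\,\mathrm du=2x_2^2\int\Big(\big(\sigma-\tfrac12\big)\varphi-(\sigma'\varphi)'\Big)v'\,\mathrm du .$$
The factor in large parentheses is odd and positive on $(0,\infty)$. The integral is therefore negative. ∎

### A.5 Proof of Theorem 3

Here $\mu=\gamma$. We omit the index pair $12$ and write $W$, $R$, $\Omega$ and $S=(S_1,S_2)$. Use the orthonormal coordinates $\xi_1=(a_0-a)/\sqrt2$ and $\xi_2=(a_0+a)/\sqrt2$, with partial derivatives $\partial_1,\partial_2$. Then $s_i=\sigma(\sqrt2\,\xi_i)>0$, and $r_i:=\partial_is_i$ is a positive, even, non-constant function of $\xi_i$. We compute
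$$\begin{gathered}
V_i=s_i\partial_b+br_i\partial_i,\qquad W=s_1r_2\partial_2-s_2r_1\partial_1,\\
[V_1,W]=r_1^2V_2,\qquad[V_2,W]=-r_2^2V_1,\qquad W\phi_1=-r_1^2\phi_2,\qquad W\phi_2=r_2^2\phi_1 .
\end{gathered}\tag{12}$$
The fields $V_1$ and $V_2$ are linearly independent, so (3) holds.

We call a collective observable *even* or *odd* according to its behavior under $b\mapsto-b$. An odd one vanishes at every measure that is symmetric under this reflection. The quantities $\Theta$, $\Omega$ and $S$ are even, while $F$ and $\langle W\phi\rangle$ are odd. The fields $V_i$, $H_i$ and $Z$ reverse parity, while $W$ and $R$ preserve it.

Put $d=1/\det\Theta$, $\Lambda=\Theta^{-1}\langle W\phi\rangle$ and $\beta=d\,\Theta^{-1}S$. Then
$$R=d\Big(W-\sum_i\Lambda_iV_i\Big),\qquad Z=\Pi(U+\zeta W),\qquad U=\beta_1r_1^2V_2-\beta_2r_2^2V_1, \tag{13}$$
where $\zeta$ is an odd collective observable. The formula for $R$ is (6). For $Z$, note that $ZF=0$, so $Z=\Pi Z$. Modulo $V_1$ and $V_2$, we have
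$$[H_l,R]\equiv\sum_k(\Theta^{-1})_{lk}\Big(d\,[V_k,W]+(V_kd)\,W-d\sum_i\Lambda_i[V_k,V_i]\Big).$$
Since $V_kd$ and $\Lambda_i$ are odd, (12) gives the formula for $Z$.

**Lemma 5.** *For a suitable phase $\vartheta$, the schedule*
$$y^*(t)=\cos t\,(1,1)+\tfrac12\cos(2t+\vartheta)\,(1,-1)$$
*satisfies $\Omega[\gamma]=0$, $R\Omega[\gamma]<0$ and $S[\gamma]\ne0$.*

*Proof.* Put $M=\Theta/2$. The periodic response to $\cos(kt)\,v$ is
$$(k^2I+M^2)^{-1}\big(M^2v\cos kt+kMv\sin kt\big).$$
Its signed area over $[0,2\pi]$ is $\pi k^2\det M\,\det(Mv,v)/\det(k^2I+M^2)$. The areas of different frequencies add, and they do not depend on the phases. Hence
$$\Omega=\pi\det M\,(M_{11}-M_{22})\left(\frac1{\det(I+M^2)}-\frac1{\det(4I+M^2)}\right).$$
This is $\Theta_{11}-\Theta_{22}$ times a positive function, and $\Theta_{11}[\gamma]=\Theta_{22}[\gamma]$. Now $\kappa_{ii}=s_i^2+b^2r_i^2$, and $r_i\,\partial_i(r_i^2)$ is odd in $\xi_i$. Therefore
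$$\int W(\kappa_{11}-\kappa_{22})\,\mathrm d\gamma=-2\int s_1s_2\,(r_1^2+r_2^2)\,\mathrm d\gamma<0 .$$
Since $\Lambda[\gamma]=0$, the first two claims follow.

The vectors $(1,\pm1)$ are eigenvectors of $\Theta[\gamma]$. We can thus choose $\vartheta$ so that, after a shift of time, the response is $p=A\cos t\,(1,1)+B\sin2t\,(1,-1)$ with $A,B>0$. Integration gives $S_1[\gamma]+S_2[\gamma]=-2\pi A^2B\ne0$. ∎

For $y$ near $y^*$, we may now define the parity-reversing field
$$\bar Z=Z-\frac{Z\Omega}{R\Omega}\,R .$$
We also write $\mathcal V=\mathcal E-\langle b\rangle^2$ for the empirical variance.

**Lemma 6.** *For $y=y^*$, we have $\bar Z^2\mathcal E[\gamma]\ge\bar Z^2\mathcal V[\gamma]>0$.*

*Proof.* Since $Z\Omega$ is odd, $\bar ZG[\gamma]=ZG[\gamma]$ for every collective $G$. Freeze $\beta$ at $\beta[\gamma]\neq0$ in the field $U$. Let $U^\perp=U-c_1V_1-c_2V_2$ be its component orthogonal to $V_1$ and $V_2$ in $L^2(\gamma;\mathbb R^3)$. By (13),
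$$\bar Z\langle g\rangle[\gamma]=\int\nabla g\cdot U^\perp\,\mathrm d\gamma. \tag{14}$$

We have $H_l\mathcal E=2(\Theta^{-1}F)_l$ and $R\mathcal E=-2d\,F\cdot\Lambda$. Using $H_lF_k=\delta_{lk}$ and $RF=0$, we obtain
$$\bar Z\mathcal E=-2\beta\cdot\langle W\phi\rangle+F\cdot J$$
for a vector $J$ of collective observables. Both $F$ and $\langle W\phi\rangle$ vanish at $\gamma$, and $\bar ZF=0$. So (12) and (14) give
$$\bar Z^2\mathcal E[\gamma]=2\int\nabla\psi\cdot U^\perp\,\mathrm d\gamma,\qquad\psi=\beta_1r_1^2\phi_2-\beta_2r_2^2\phi_1,$$
again with $\beta$ frozen. Here
$$\nabla\psi=U+\beta_1\phi_2\nabla(r_1^2)-\beta_2\phi_1\nabla(r_2^2).$$
The $\xi$-components of $U^\perp$ are
$$U^\perp_1=-(\beta_2r_2^2+c_1)\,br_1,\qquad U^\perp_2=(\beta_1r_1^2-c_2)\,br_2 .$$
The function $U_1^\perp$ is even in $\xi_1$, while $\phi_2\,\partial_1(r_1^2)$ is odd in $\xi_1$. The same holds with the indices exchanged. Thus $\nabla\psi-U$ is orthogonal to $U^\perp$, and $\bar Z^2\mathcal E[\gamma]=2\|U^\perp\|^2$.

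Let $U_b^\perp$ be the $b$-component of $U^\perp$. By (14) and Jensen's inequality,
$$\bar Z^2\mathcal V[\gamma]=2\|U^\perp\|^2-2\Big(\int U^\perp_b\,\mathrm d\gamma\Big)^2\ge2\|U_1^\perp\|^2+2\|U_2^\perp\|^2 .$$
The last expression is positive, because $\beta\ne0$ and $r_i^2$ is not constant. ∎

**Choice of $\mathcal U$.** The field $W$ is bounded and Lipschitz. Let $\Phi_\alpha$ be its flow, and let $\gamma_\alpha$ be the image of $\gamma$ under $\Phi_\alpha$. This flow neither involves nor changes $b$. Hence $\gamma_\alpha$ is symmetric and $\mathcal E[\gamma_\alpha]=1$.

By Lemma 5 and continuity, we can choose $\delta$, a number $\alpha_0\in(0,1]$ and a ball $\mathcal U_0$ around $y^*$ such that, for $y\in\mathcal U_0$,
$$-C\le R\Omega\le-c\quad\text{in the tube and at each }\gamma_\alpha\text{ with }|\alpha|\le\alpha_0. \tag{15}$$
The constants in the estimates below are uniform over $\mathcal U_0$. By shrinking this ball, we can make $|\Omega[\gamma]|$ as small as we wish without changing them.

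Since $\Lambda[\gamma_\alpha]=0$, we have $\frac{\mathrm d}{\mathrm d\alpha}\Omega[\gamma_\alpha]=(\det\Theta\cdot R\Omega)[\gamma_\alpha]\le-c$. Thus $\alpha\mapsto\Omega[\gamma_\alpha]$ has a unique zero $\alpha_*\in[-\alpha_0,\alpha_0]$, and $|\alpha_*|\le C|\Omega[\gamma]|$. Put $\nu=\gamma_{\alpha_*}$. By Lemma 6 and continuity, after shrinking $\mathcal U_0$ we have
$$\bar Z^2\mathcal E[\nu]>0,\qquad\bar Z^2\mathcal V[\nu]>0. \tag{16}$$

We take $\mathcal U=\{y\in\mathcal U_0:\Omega[\gamma]\ne0\}$. The map $y\mapsto\Omega[\gamma]$ is a continuous quadratic form, and the circular loops of Sect. A.4 show that it is non-zero. So $\mathcal U$ is open and non-empty. Perturbing $y^*$ in such a direction gives a continuous element of $\mathcal U$, so $\mathcal U$ also contains step functions.

For $y\in\mathcal U$ we have $\Omega[\nu]=0\neq\Omega[\gamma]$. Hence $\Theta[\nu]\ne\Theta[\gamma]$ and $\alpha_*\ne0$. Since $Wa=(s_1r_2+s_2r_1)/\sqrt2>0$, we also have $\bar a:=\int a\,\mathrm d\nu\ne0$.

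We add to the good event the requirement that
$$\sup_{|\alpha|\le1}\Big|\langle g\circ\Phi_\alpha\rangle(0)-\int g\,\mathrm d\gamma_\alpha\Big|\le m^{-1/4} \tag{17}$$
for all listed $g$. The probability remains $1-O(m^{-1/2})$. Indeed, the supremum is at most the absolute value at $\alpha=0$ plus the integral of the absolute $\alpha$-derivative. The value and the derivative are centered averages of independent variables, with variance $O(1/m)$ uniformly in $\alpha$.

**Decay of the area.** Proposition 1 with $G=\Omega$ gives
$$\widehat\Omega(t+2\pi)=\big(1+\varepsilon^2R\Omega(t)\big)\widehat\Omega(t)+\tilde O(\varepsilon^3).$$
We iterate this from $t=\log^2m$ and use (15). The errors form a geometric series, so
$$|\Omega(t)|\le\big(|\Omega[\gamma]|+o(1)\big)\mathrm e^{-ct/m}+\tilde O(\varepsilon),\qquad t\le T_*. \tag{18}$$

**The first stage: $t\le t_1=m\log^2m$.** Define
$$\alpha(t)=\frac1{2\pi m}\int_0^t\frac{\Omega(s)}{\det\Theta(s)}\,\mathrm ds .$$
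By (18), its total variation on $[0,\min(T_*,t_1)]$ is at most $C|\Omega[\gamma]|+o(1)$. We may assume that this is below $\alpha_0$. By (9) and (13),
$$\theta_j(t)=\theta_j(0)+\int_0^t\Big(W(\theta_j)-\sum_i\Lambda_iV_i(\theta_j)\Big)\mathrm d\alpha+\tilde O(\varepsilon).$$
The curve $\Phi_{\alpha(t)}(\theta_j(0))$ solves the same equation without $\Lambda$ and without the error. Put
$$\rho(t)=\max_j\frac{|\theta_j(t)-\Phi_{\alpha(t)}(\theta_j(0))|}{1+|b_j(0)|}.$$
We have $|V_i|+|\nabla(W\phi_i)|\le C(1+|b|)$ and $\int W\phi_i\,\mathrm d\gamma_\alpha=0$. Together with (17), this gives $|\Lambda|\le C(\rho+m^{-1/4})$, and then
$$\rho(t)\le C\int_0^t\big(\rho+m^{-1/4}\big)|\mathrm d\alpha|+\tilde O(\varepsilon).$$
Grönwall's inequality yields $\rho=O(m^{-1/4})$. Hence $\theta_j(t)=\Phi_{\alpha(t)}(\theta_j(0))+O(m^{-1/4}\log m)$, uniformly in $j$.

The map $\Phi_\alpha$ fixes $b$ and moves $w$ by at most $C|\alpha|$. If $\mathcal U_0$ is small enough, the flow therefore stays in the tube of size $\delta/2$. This proves $T_*>t_1$. By (17), our collective observables satisfy
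$$G(t)=G[\gamma_{\alpha(t)}]+o(1),\qquad t\le t_1. \tag{19}$$
Take $G=\Omega$ and compare with (18). It follows that $\alpha(t)\to\alpha_*$ whenever $t/m\to\infty$ and $t\le t_1$. In particular, $G(t_1)=G[\nu]+o(1)$.

**The second stage: $t\ge t_1$.** Now (18) gives $\Omega=\tilde O(\varepsilon)$, and so $\omega=\tilde O(\varepsilon)$. For an observable $G$, put
$$G^\sharp=G-\Omega\,\frac{RG}{R\Omega}.$$
Then
$$G^\sharp=G+\tilde O(\varepsilon),\qquad RG^\sharp=-\Omega\,R\Big(\frac{RG}{R\Omega}\Big)=\tilde O(\varepsilon),\qquad ZG^\sharp=\bar ZG+\tilde O(\varepsilon).$$
For $G^\sharp$, the right-hand side of (7) is therefore $\varepsilon^3\bar ZG+\tilde O(\varepsilon^4)$. Summing over at most $\varepsilon^{-3}$ periods, we obtain
$$G(t)=G(t_1)+\frac1{2\pi m^{3/2}}\int_{t_1}^t\bar ZG(s)\,\mathrm ds+\tilde O(\varepsilon),\qquad t_1\le t\le\min(T_*,m^{3/2}). \tag{20}$$

By (13), the field $\bar Z$ is a combination of $V_1$, $V_2$, $W$, $r_1^2V_2$ and $r_2^2V_1$ with bounded collective coefficients. Thus $|\bar Zb_j|\le C$ and $|\bar Zw_j|\le C(1+|b_j(0)|)$ in the tube. At time $t_1$ the flow is in the tube of size $\delta/2$. Applying (20) to the coordinates of $\theta_j$ therefore shows that $T_*>\tau_0m^{3/2}$ for some $\tau_0\in(0,1)$. This proves the regularity claimed in (i).

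Part (ii) follows from (19) and (20), since they give $G(t_m)=G[\nu]+o(1)$ for collective $G$.

Next, apply (20) successively to $\bar Z^2G$, $\bar ZG$ and $G$. For $t_1\le\tau m^{3/2}\le\tau_0m^{3/2}$, we get
$$G(\tau m^{3/2})=G[\nu]+\frac\tau{2\pi}\bar ZG[\nu]+\frac{\tau^2}{8\pi^2}\bar Z^2G[\nu]+O(\tau^3)+o(1). \tag{21}$$
For $G\in\{\mathcal E,\mathcal V,\langle b\rangle\}$ this also holds for smaller $\tau$, by (19), because $G[\gamma_\alpha]$ does not depend on $\alpha$. The observables $\bar Z\mathcal E$ and $\bar Z\mathcal V$ are odd, so they vanish at $\nu$. Hence
$$\mathcal E(\tau m^{3/2})=1+c\tau^2+O(\tau^3)+o(1),\qquad\mathcal V(\tau m^{3/2})=1+c'\tau^2+O(\tau^3)+o(1),$$
where $c=\bar Z^2\mathcal E[\nu]/(8\pi^2)$ and $c'=\bar Z^2\mathcal V[\nu]/(8\pi^2)$ are positive by (16).

**The centering.** The neurons are exchangeable, so $\mathbf E[b_j]=\mathbf E\langle b\rangle$ and
$$\mathcal E^{\mathrm c}=\mathcal V+\big(\langle b\rangle-\mathbf E\langle b\rangle\big)^2 .$$
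On the good event, (21) gives $\langle b\rangle(\tau m^{3/2})=\frac\tau{2\pi}\bar Z\langle b\rangle[\nu]+O(\tau^2)+o(1)$, with deterministic error bounds. For every initial point, Lemma 1 gives $|\langle b\rangle(t)|\le\sqrt{\mathcal E(0)}+Cm^{1/4}$ for $t\le m^{3/2}$. The complement of the good event has probability $O(m^{-1/2})$, so by the Cauchy–Schwarz inequality it contributes $O(m^{-1/4})$ to $\mathbf E\langle b\rangle$. Therefore $\mathcal E^{\mathrm c}=\mathcal V+O(\tau^4)+o(1)$ on the good event, which completes the proof of (i). ∎
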